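# The KPZ equation in a half space with flat initial condition at any distance from the wall: a reflection principle for the directed polymer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barraquand and Le Doussal computed the law of the height at the wall for the half-line KPZ equation with flat initial condition, and matched it with a full-space law. We prove an extension of their identity to any point $y\ge0$, for all times and all wall parameters. For an absorbing wall, the partition function at $y$ is distributed as the full-space droplet solution integrated over $[-y,y]$. A general wall adds an integral over $[y,\infty)$ with a Brownian weight. The identity holds jointly for the contributions of the paths that avoid the wall and of those that touch it. The Laplace transform of the second contribution is a Fredholm determinant at every $y$. For bounded wall parameter we deduce the large-time one-point laws at all distances from the wall. They include a crossover from Baik–Ben Arous–Péché to GOE statistics and, in the bound phase, a front separating Gaussian from GOE fluctuations.

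## I. Introduction

The Kardar–Parisi–Zhang (KPZ) equation [1] on a half-line describes the free energy of a directed polymer in a random potential next to a wall. Kardar predicted that the polymer binds to the wall when the wall parameter $A$ falls below $-1/2$ [2].

Barraquand and Le Doussal [3] treated the flat initial condition. Using a replica calculation, they expressed the Laplace transform of the partition function *at the wall* as a Fredholm determinant. The same determinant governs the full-space equation with half-Brownian initial condition, so their result amounts to an identity in distribution. At large time it yields the Baik–Ben Arous–Péché (BBP) transition [4]. They pointed out that the origin cannot simply be replaced by another point in this identity, and they asked about extensions to several points.

A zero-temperature identity of this kind goes back to Baik and Rains [5]. Barraquand and Wang [6] proved the analogue for the log-gamma polymer by means of Whittaker functions, again for paths starting on the wall. Johnson and Liu [7] constructed a related birational map between trapezoids and rectangles. For droplet initial condition, the law of the KPZ height at the wall was established in [8].

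Away from the wall, zero-temperature models have Pfaffian formulas [9] and a full scaling limit [10]. At positive temperature, paths forced to touch the wall satisfy shift invariances [11, 12]. Das, He and Tao [13] combined these with a splitting into touching and non-touching paths, which we also use. They obtained bulk limits and a transition from GUE to Gaussian fluctuations for the point-to-point polymer with both ends far from the wall.

Here we extend the identity of [3] to an arbitrary observation point, with a complete proof. We identify the law of the non-touching part at a point $y$, jointly with the touching part at any finite set of points beyond $y$. The case $y=0$ contains the main result of [3], and the lattice version contains that of [6]. The proof has two ingredients. A factorization in a shuffle algebra shows that the moments of two log-gamma polymers agree. A conditioning argument then turns this into an equality of laws, although only finitely many of the moments are finite.

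Section II fixes notation. Section III states the finite-time identity and its large-time consequences. Section IV proves the lattice identity, with supporting computations in Appendices A and B. Appendix C takes the continuous limit, and Appendix D derives the asymptotics.

## II. Half-space KPZ equation

We use the units of [3]. The height is $h=\log Z$, where
$$
\partial_tZ=\partial_x^2Z+\sqrt2\,Z\xi \tag{1}
$$
and $\xi$ is a space-time white noise. On $x\ge0$ we impose $\partial_xZ=AZ$ at $x=0$. The value $A=\infty$ stands for the Dirichlet condition.

With $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, the corresponding heat kernels are
$$
\begin{aligned}
p^A_t(x,x')&=p_t(x-x')+p_t(x+x')-2A\int_0^\infty e^{-Av}p_t(x+x'+v)\,dv,\\
p^\infty_t(x,x')&=p_t(x-x')-p_t(x+x').
\end{aligned}
$$
Solutions are mild solutions, given by the Wiener chaos series built from these kernels [14].

For $X\ge0$, let $Z_A^X(y,t)$ be the solution with initial condition $\mathbf 1_{x\ge X}$. The flat solution is $Z_A^f=Z_A^0$. All these solutions are driven by the same noise. In polymer terms, $Z^X_\infty$ collects the paths that avoid the wall, and
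$$
W_A^X=Z_A^X-Z_\infty^X
$$
collects those that touch it.

Let $\mathcal Z(x,t)$ solve (1) on the *full line* with initial condition $\delta_0$. Let $\mathcal B$ be an independent standard Brownian motion. For $v\ge0$ set
$$
F_A(v,t)=\int_v^\infty \mathcal Z(x,t)\,e^{\mathcal B(x)-\mathcal B(v)-(A+\frac12)(x-v)}\,dx .
$$

## III. Flat initial condition

### A. Finite-time solution

**Theorem 1.** *Let $A\in\mathbb R$, $t>0$, $X\ge0$ and $0\le y\le y_1\le\dots\le y_\ell$. Then*
$$
\Big(Z_\infty^X(y,t),\ \big(W_A^X(y_l,t)\big)_{l\le\ell}\Big)\overset{d}{=}\Big(\int_{X-y}^{X+y}\mathcal Z(x,t)\,dx,\ \big(2F_A(X+y_l,t)\big)_{l\le\ell}\Big). \tag{2}
$$
*In particular, for each fixed $y\ge0$,*
$$
Z_A^f(y,t)\overset d=\int_{-y}^{y}\mathcal Z(x,t)\,dx+2\int_y^\infty\mathcal Z(x,t)\,e^{\mathcal B(x-y)-(A+\frac12)(x-y)}\,dx . \tag{3}
$$

The theorem is proved in Section IV and Appendices A–C.

Without noise and with $X=0$, the first component of (2) is the classical reflection principle. A Brownian motion from $y$ survives up to time $t$ with the probability that a Brownian motion from $0$ ends in $[-y,y]$. Theorem 1 says that this remains true, in law, in a white noise potential.

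By time reversal, $F_A(0,t)$ is distributed as the value at the origin of the full-space solution started from $\mathbf 1_{x\ge0}e^{\mathcal B(x)-(A+1/2)x}$. Its Laplace transform
$$
\mathsf D_{A,t}(u)=\mathbb E\exp\big(-2u\,e^{t/12}F_A(0,t)\big),\qquad u>0,
$$
is an explicit Fredholm determinant. It was found in [15] and proved in [16, Theorem 1.10], taken at time $2t$ with one spike of drift $-A-\frac12$. This is the determinant in the main formula of [3], and that formula is (3) at $y=0$. It extends to all $y$ as follows.

**Corollary 2.** *For $A\in\mathbb R$, $t,u>0$, $X,y\ge0$ and $v=X+y$,*
$$
\mathbb E\exp\Big(-u\,e^{\frac t{12}+\frac{v^2}{4t}}\,W_A^X(y,t)\Big)=\mathsf D_{A+\frac v{2t},\,t}(u).
$$

*Proof.* The process $x\mapsto e^{x^2/4t}\mathcal Z(x,t)$ is stationary [17]. Hence $F_A(v,t)\overset d=e^{-v^2/4t}F_{A+v/2t}(0,t)$, and we apply (2). ∎

Taking $y=0$ in (2) gives an extension to several points: the processes $W_A^X(\cdot,t)$ and $2F_A(X+\cdot,t)$ on $[0,\infty)$ have the same finite-dimensional laws.

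### B. Large-time limit

Let $y\ge0$ and $A$ depend on $t$. Put
$$
H_t=\frac{\log Z_A^f(y,t)+t/12}{t^{1/3}},\qquad \hat y_t=\frac{y}{2t^{2/3}},\qquad a_t=\big(A+\tfrac12\big)t^{1/3}.
$$
When $w=-(A+\frac12)$ is positive, also put $\kappa_t=(y-wt)\sqrt{w/t}$.

Let $\mathfrak h(x)=\mathcal A_2(x)-x^2$, where $\mathcal A_2$ is the Airy$_2$ process, and let $B$ be an independent standard Brownian motion. Define
$$
\chi_{\hat y,a}=\max\Big\{\max_{|x|\le\hat y}\mathfrak h(x),\ \ \max_{u\ge0}\big[\mathfrak h(\hat y+u)+\sqrt2B(u)-2au\big]\Big\}. \tag{4}
$$
The second term is omitted if $\hat y=\infty$ or $a=\infty$. Write $\Phi$ for the standard Gaussian distribution function and $F_{\rm GOE}$ for the GOE Tracy–Widom one.

**Theorem 3.** *Let $t\to\infty$, with $A$ staying in a bounded set.*

*(a) If $\hat y_t\to\hat y\in[0,\infty]$ and $a_t\to a\in(-\infty,\infty]$, then $H_t\Rightarrow\chi_{\hat y,a}$.*

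*(b) If $a_t\to-\infty$ and $\kappa_t\to\kappa=-\infty$, then*
$$
\frac{\log Z_A^f(y,t)+t/12-w^2t+wy}{\sqrt{2wt-y}}\Rightarrow\mathcal N(0,1).
$$

*(c) If $a_t\to-\infty$ and $\kappa_t\to\kappa\in(-\infty,\infty]$, then for every real $s$,*
$$
\mathbb P(H_t\le s)\to\Phi(\kappa)\,F_{\rm GOE}(2^{2/3}s).
$$

*In cases (b) and (c), the quenched probability of touching the wall, $W_A^0(y,t)/Z_A^f(y,t)$, converges in law to a Bernoulli variable of mean $1-\Phi(\kappa)$.*

The proof is in Appendix D. Every sequence of parameters with $A$ bounded has a subsequence covered by one of these cases.

*Case $A>-1/2$ fixed.* The limit is the maximum of $\mathfrak h$ over $[-\hat y,\hat y]$. Its distribution function is a Fredholm determinant computed in [18]. It is the GUE law at $\hat y=0$ and equals $F_{\rm GOE}(2^{2/3}s)$ at $\hat y=\infty$ [19].

*Case $A<-1/2$ fixed.* The Gaussian fluctuations found in [3] at the wall persist up to a front at $y=wt$, of width $\sqrt t$. Beyond the front the fluctuations are GOE. Inside it, the disorder decides whether the polymer reaches the wall. The mass $1-\Phi(\kappa)$ missing in (c) escapes to $+\infty$.

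*Near the critical point.* The family (4) joins the BBP law at $\hat y=0$ [3, 16] to the GOE law at $\hat y=\infty$.

## IV. Identities in distribution

### A. The log-gamma polymer

We use Seppäläinen's log-gamma polymer [20]. For $\theta>-1$, let $\mathrm{IG}(\theta)$ be the law of the reciprocal of a Gamma variable of shape $\theta+1$. For $r<\theta+1$ its $r$-th moment is $1/\theta^{\underline r}$, where $\theta^{\underline r}=\theta(\theta-1)\cdots(\theta-r+1)$.

Paths have steps $(1,0)$ and $(0,1)$. The weight of a path is the product of the weights of all its sites, and the site weights are independent.

Fix integers $0\le k<n\le N$ and real numbers $\alpha_1,\dots,\alpha_N,A$. Assume $\alpha_i+\alpha_j>-1$ and $\alpha_i+A>-1$ for $i\le n$, $j\le N$.

*The trapezoid* is $\{(i,j):1\le i\le n,\ i\le j\le n+N+1-i\}$. Put
$$
(\beta_1,\dots,\beta_{n+N})=(\alpha_1,\dots,\alpha_N,\alpha_n,\dots,\alpha_1).
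$$
The weights are $w_{ij}\sim\mathrm{IG}(\alpha_i+\beta_j)$ for $i<j$, and $w_{ii}\sim\mathrm{IG}(\alpha_i+A)$. Consider the paths in the trapezoid from $(i,j)$ to the line $i+j=n+N+1$. Let $D(i,j)$ be the total weight of those that avoid the diagonal, and $W(i,j)$ the total weight of the others.

*The rectangle* is $\{1,\dots,n\}\times\{1,\dots,N+1\}$, with weights $\mathrm{IG}(\alpha_i'+\beta_j')$, where
$$
\alpha'_i=\alpha_{n+1-i},\qquad(\beta'_1,\dots,\beta'_{N+1})=(\alpha_{k+1},\dots,\alpha_N,\alpha_1,\dots,\alpha_k,A).
$$
Let $Z(i,j)$ be the total weight of the paths from $(1,1)$ to $(i,j)$.

**Theorem 4.** *With these definitions,*
$$
\Big(D(1,k+1),\ \big(W(1,j)\big)_{k<j\le n}\Big)\overset d=\Big(\sum_{l=1}^kZ(n+1-l,\,N-k+l),\ \big(Z(n+1-j,\,N+1)\big)_{k<j\le n}\Big). \tag{5}
$$

For $k=0$, the component $j=1$ is the theorem of Barraquand and Wang [6]. Their parameters are ours plus $\frac12$, and they order the rows and columns differently, which does not affect the law of $Z(n,N+1)$.

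### B. From moments to distributions

The next lemma rests on the completeness of exponential families [21].

**Lemma 5.** *Let $\theta_i,\nu_i>0$ for $i\le M$. Under $\mathbb P_\lambda$, $\lambda\ge0$, let the variables $(1+\lambda)G_i$ be independent and Gamma distributed with shapes $\theta_i+\lambda\nu_i$. Let $U,V$ be continuous $\mathbb R^L$-valued functions of $G\in(0,\infty)^M$. Suppose that for every monomial $\mathsf m$, the variables $\mathsf m(U)$ and $\mathsf m(V)$ are $\mathbb P_\lambda$-integrable with equal means for all large $\lambda$. Then $U\overset d=V$ under $\mathbb P_0$.*

*Proof.* Put $\Sigma=\sum_i(G_i-\nu_i\log G_i)$. This function is bounded below and has compact sublevel sets, and $d\mathbb P_\lambda/d\mathbb P_0\propto e^{-\lambda\Sigma}$.

Fix $\mathsf m$ and a large $\lambda_0$. The finite signed measure
$$
\mathbb E_0\big[(\mathsf m(U)-\mathsf m(V))\,e^{-\lambda_0\Sigma};\ \Sigma\in ds\big]
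$$
has zero Laplace transform on $[0,\infty)$, so it vanishes. Hence
$$
\mathbb E_0[\varphi(U);\Sigma\le K]=\mathbb E_0[\varphi(V);\Sigma\le K]
$$
for every polynomial $\varphi$ and every $K$. Both $U$ and $V$ are bounded on $\{\Sigma\le K\}$. By the Weierstrass theorem, the equality therefore extends to bounded continuous $\varphi$. Now let $K\to\infty$. ∎

Apply the lemma to the reciprocals of the weights of both models. Take $\nu=1$ for the weights involving $A$, and $\nu=2$ for the others. Under $\mathbb P_\lambda$, each $\alpha_j$ is replaced by $\alpha_j+\lambda$ and each weight is multiplied by $1+\lambda$. Corresponding components of (5) are homogeneous of the same degree in the weights, so this factor cancels.

It therefore suffices to prove that, **for each $d$, the mixed moments of order $d$ in (5) agree after a sufficiently large common shift of the $\alpha_j$.**

### C. Moment formulas

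Fix $d$, and let $\alpha_j$ now denote the shifted parameters. For large $\lambda$ we have $\alpha_j>d+|A|$, so all moments of order $d$ are finite.

We can also choose clockwise circles $\mathcal C_a$, $1\le a\le d$, with centre $\lambda$ and radii $R+2(d-a)$, which enclose all the $\alpha_j$ and lie in $\{\operatorname{Re}z>1+|A|\}$. Thus $\mathcal C_1$ is the outermost circle. Define
$$
\langle G\rangle=\oint_{\mathcal C_1}\frac{dz_1}{2\pi\mathbf i}\cdots\oint_{\mathcal C_d}\frac{dz_d}{2\pi\mathbf i}\prod_{a<b}\frac{z_a-z_b}{z_a-z_b+1}\,G(z).
$$

Signed permutations act on rational functions by substitution. Let $s_i$ exchange $z_i$ and $z_{i+1}$, and let $s_0$ change the sign of $z_1$. Set
$$
T_i=s_i-\frac1{z_i-z_{i+1}}(1-s_i)\quad(1\le i<d),\qquad T_0=s_0-\frac A{z_1}(1-s_0).
$$
We use the standard fact that $s_i\mapsto T_i$ extends to a representation $g\mapsto T_g$ of the group of signed permutations. It comes from the polynomial representation of the graded Hecke algebra of type $B$ [22]. Each $T_i$ preserves polynomials, fixes $s_i$-invariant functions, and commutes with multiplication by them.

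Let $\tau_a$ be the image of the sign change of $z_a$, and put
$$
\delta_a=\tfrac12(\tau_a-1),\qquad\delta_I=\prod_{a\in I}\delta_a .
$$
The $\delta_a$ commute, and $T_\sigma\delta_I=\delta_{\sigma I}T_\sigma$ for $\sigma\in S_d$. The operator $\delta_a$ acts only on $z_1,\dots,z_a$. Finally, write $[r]=\{1,\dots,r\}$ and define
$$
\mathcal SG=\sum_{\sigma\in S_d}\sigma\Big[G\prod_{a<b}\frac{z_a-z_b-1}{z_a-z_b}\Big],\qquad c(z)=\prod_{a<b}\frac{z_a+z_b-1}{z_a+z_b}\prod_a\frac1{2z_a}.
$$
We use the same symbols in fewer variables. Sums over $\varepsilon$ run over $\{\pm1\}^d$, and $\varepsilon z=(\varepsilon_az_a)_a$.

**Lemma 6.** *(i) We have $\mathcal S1=d!$. For all $u,v$,*
$$
\sum_{I\sqcup J=[d]}\ \prod_{a\in I}(u+z_a)\prod_{b\in J}(v-z_b)\prod_{a\in I,b\in J}\frac{z_a-z_b-1}{z_a-z_b}=(u+v)^{\underline d}, \tag{6}
$$
$$
\sum_\varepsilon c(\varepsilon z)\prod_a(u+\varepsilon_az_a)(v+\varepsilon_az_a)=(u+v)^{\underline d}, \tag{7}
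$$
$$
\sum_\varepsilon c(\varepsilon z)\prod_a(u+\varepsilon_az_a)=1,\qquad\sum_\varepsilon c(\varepsilon z)=0\quad(d\ge1). \tag{8}
$$

*(ii) We have $\mathcal S=\sum_{\sigma\in S_d}T_\sigma$. Moreover $\langle T_\sigma G\rangle=\langle G\rangle$ for $\sigma\in S_d$, whenever the denominator of $G$ is a product of factors $z_a\pm\alpha_j$, $z_a+A$, $z_a$ and $z_a+z_b$.*

*(iii) For a symmetric polynomial $G$,*
$$
\prod_{a}(1+\delta_a)\,G=\sum_\varepsilon c(\varepsilon z)\,G(-\varepsilon z)\prod_a(A+\varepsilon_az_a), \tag{9}
$$
$$
\delta_{[d]}G=\prod_a(A+z_a)\sum_\varepsilon c(\varepsilon z)\,G(-\varepsilon z). \tag{10}
$$

Identities of this type are classical in the theory of the delta Bose gas [22, 23]. Appendix A gives short proofs.

Write $(i,j)\preceq(i',j')$ if $i\ge i'$ and $j\le j'$. A *chain* is a list $\mathbf p=(p_1,\dots,p_d)$ of pairwise comparable sites, in any order and with repetitions allowed. It is *ordered* if $p_1\preceq\dots\preceq p_d$. Put
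$$
f_{i,j}(z)=\prod_{i'<i}(\alpha_{i'}+z)\prod_{j'<j}(\beta_{j'}-z),\qquad e_{i,j}(z)=\prod_{i'\le i}\frac1{\alpha'_{i'}-z}\prod_{j'\le j}\frac1{\beta'_{j'}+z},
$$
and
$$
\phi(z)=e_{n,N+1}(z)=\frac1{(A+z)\prod_{i\le n}(\alpha_i-z)\prod_{j\le N}(\alpha_j+z)} .
$$

For an ordered chain let $f_{\mathbf p}=\prod_af_{p_a}(z_a)$. Extend this to all chains by $f_{\sigma\mathbf p}=T_\sigma f_{\mathbf p}$, where $(\sigma\mathbf p)_{\sigma(a)}=p_a$. This is well defined, because the stabilizer of an ordered chain is generated by adjacent transpositions that fix $f_{\mathbf p}$. Define $e_{\mathbf p}$ in the same way. We write $g^{\otimes r}$ for $\prod_{a\le r}g(z_a)$.

**Proposition 7.** *For a chain in the rectangle,*
$$
\mathbb E\prod_aZ(p_a)=\langle e_{\mathbf p}\rangle. \tag{11}
$$
*For a chain in the trapezoid and any $I\subset[d]$,*
$$
\mathbb E\Big[\prod_{a\in I}D(p_a)\prod_{a\notin I}W(p_a)\Big]=\big\langle\phi^{\otimes d}\,\delta_If_{\mathbf p}\big\rangle. \tag{12}
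$$

The proof is in Appendix B. Formula (11) is known; see [24] and Appendix C of [3]. Hecke operators were used to encode mixed moments of coloured full-space models in [25].

### D. Matching the moments

For symmetric rational functions $F$ and $G$ of $r$ and $r'$ variables, the Feigin–Odesskii shuffle product is
$$
F*G=\frac{\mathcal S(F\otimes G)}{r!\,r'!}=\sum_{\substack{I\sqcup J=[r+r']\\|I|=r}}F(z_I)\,G(z_J)\prod_{a\in I,b\in J}\frac{z_a-z_b-1}{z_a-z_b}.
$$
It is associative. We extend it to formal series graded by the number of variables. For a function $g$ of one variable, set
$$
\mathsf E[g]=\sum_{r\ge0}g^{\otimes r},\qquad\mathsf C^\pm[g]=\sum_{r\ge0}c(\pm z_1,\dots,\pm z_r)\,g^{\otimes r}.
$$
The term of degree $r$ in $\mathsf C^+[g_+]*\mathsf C^-[g_-]$ is $\sum_\varepsilon c(\varepsilon z)\prod_ag_{\varepsilon_a}(z_a)$. Thus (8) says that
$$
\mathsf C^+[(u+z)g]*\mathsf C^-[(u-z)g]=\mathsf E[g],\qquad\mathsf C^+[g]*\mathsf C^-[g]=1. \tag{13}
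$$
Series with constant term $1$ are invertible, so $\mathsf C^-[g]*\mathsf C^+[g]=1$ as well.

Define
$$
h_l=\prod_{i\le l}(\alpha_i-z)\prod_{l<i\le k}(\alpha_i+z),\qquad g_l=\frac{h_{l-1}}{\alpha_l+z}=\frac{h_l}{\alpha_l-z}.
$$
Insert $\mathsf C^-[h_l]*\mathsf C^+[h_l]=1$ for $0<l<k$ and use (13). This gives the factorization
$$
\mathsf C^+[h_0]*\mathsf C^-[h_k]=\mathsf E[g_1]*\cdots*\mathsf E[g_k]. \tag{14}
$$
It is a relative of the bounded Littlewood identities [26].

Now $f_{1,k+1}(z)=h_k(z)$ and $f_{1,k+1}(-z)=h_0(z)$. By (10) and (14),
$$
\delta_{[r]}f_{1,k+1}^{\otimes r}=(A+z)^{\otimes r}\sum_{r_1+\dots+r_k=r}\frac{\mathcal S\big(g_1^{\otimes r_1}\otimes\dots\otimes g_k^{\otimes r_k}\big)}{r_1!\cdots r_k!}.
$$
Put $q_l=(n+1-l,\,N-k+l)$. The choice of $\alpha'$ and $\beta'$ gives
$$
(A+z)\,\phi\,g_l=e_{q_l},\qquad\phi\,f_{1,j}=e_{n+1-j,\,N+1}\quad(j\le n).
$$
Let $k<j_{r+1}\le\dots\le j_d\le n$. Then (12) and Lemma 6(ii) yield
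$$
\mathbb E\Big[D(1,k+1)^r\prod_{a>r}W(1,j_a)\Big]=\sum_{r_1+\dots+r_k=r}\frac{r!}{r_1!\cdots r_k!}\Big\langle\bigotimes_{l=1}^ke_{q_l}^{\otimes r_l}\otimes\bigotimes_{a>r}e_{n+1-j_a,\,N+1}\Big\rangle.
$$
The sites in each bracket form an ordered chain. By (11) and the multinomial formula, the right side equals
$$
\mathbb E\Big[\Big(\sum_{l=1}^kZ(q_l)\Big)^r\prod_{a>r}Z(n+1-j_a,\,N+1)\Big].
$$
Together with Lemma 5, this proves Theorem 4. ∎

## V. Conclusion

The one-point law of the flat half-space KPZ equation, at any position, time and wall parameter, is that of an explicit Brownian-weighted integral of the full-space droplet solution. This determines the large-time behaviour at all distances for bounded $A$, as well as the probability of contact with the wall in the bound phase.

For $y>0$ we obtain a Fredholm determinant for the touching part only. The law of the full partition function is given by (3). We expect $\chi_{\hat y,a}$ to be the one-point law of the flat half-space KPZ fixed point [9, 10], but we have not proved this identification. We do not address several times.

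## Appendix A: Symmetrization identities

We prove Lemma 6.

**(i)** Consider $\mathcal S1$ and the left sides of (6) and (7). Each has at most simple poles, located on hyperplanes fixed by a reflection under which the expression is invariant. These poles therefore cancel, and all three expressions are polynomials. Letting $z\to\infty$ along generic rays gives $\mathcal S1=d!$.

In (6), fix a partition $I'\sqcup J'$ of $[d-1]$ and let $z_d\to\infty$. The two ways to place the index $d$ contribute the factors
$$
z_d+u-|J'|+o(1)\qquad\text{and}\qquad-z_d+v-|I'|+o(1).
$$
In (7), the two signs of $z_d$ contribute $\frac12(\pm z_d+u+v-d+1)+o(1)$. In both cases the sum tends to $u+v-d+1$, and induction on $d$ proves the formula.

The first identity in (8) is the coefficient of $v^d$ in (7). The second is the coefficient of $u^d$ in the first.

**(ii)** For $i\ge1$,
$$
(T_i-1)G=-(z_i-z_{i+1}+1)\,G',\qquad G'=\frac{G-s_iG}{z_i-z_{i+1}}=s_iG'. \tag{A1}
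$$
Multiplied by $\prod_{a<b}\frac{z_a-z_b-1}{z_a-z_b}$, this function is antisymmetric under $s_i$. Hence $\mathcal ST_i=\mathcal S$.

The function $\bar G=\sum_\sigma T_\sigma G$ is fixed by each $T_i$ with $i\ge1$, so it is symmetric by (A1). Therefore $d!\,\mathcal SG=\mathcal S\bar G=d!\,\bar G$.

In $\langle(T_i-1)G\rangle$, the factor in (A1) removes the pole at $z_i=z_{i+1}-1$. No other pole in $z_i$ lies between $\mathcal C_i$ and $\mathcal C_{i+1}$, so we may shrink $\mathcal C_i$ to $\mathcal C_{i+1}$. The integrand is antisymmetric in $z_i,z_{i+1}$, so the integral vanishes.

**(iii)** The function
$$
\pi(z)=\prod_{a<b}\frac{(z_a-z_b-1)(z_a+z_b+1)}{z_a^2-z_b^2}
$$
is even in $z_1$. With sums over all signed permutations $g$, define
$$
Q_+G=\frac1{d!}\sum_gg\Big[\pi G\prod_a\frac{z_a-A}{2z_a}\Big],\qquad Q_-G=\frac{\prod_a(A+z_a)}{d!}\sum_gg\Big[\pi G\prod_a\frac{-1}{2z_a}\Big].
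$$
For symmetric $G$ these are the right sides of (9) and (10), because $\mathcal S1=d!$.

As in (ii), $Q_\pm T_i=Q_\pm$ for $i\ge1$. For any $G$, both $(T_0-1)G/(A+z_1)$ and $(T_0+1)G$ are even in $z_1$. It follows that $Q_\pm T_0=\pm Q_\pm$.

Let $G$ be symmetric. The polynomial $G_+=\prod_a(1+\delta_a)G$ is fixed by every $T_i$, $i\ge0$, and hence by every signed permutation. So $Q_+G=Q_+G_+=G_+\,Q_+1=G_+$, by (8).

The polynomial $G_-=\delta_{[d]}G$ is symmetric and satisfies $G_-=-\frac12(T_0-1)G_-$. Thus $G_-/\prod_a(A+z_a)$ is invariant under signed permutations. By (8) with $u=-A$,
$$
(-1)^dQ_-G=Q_-G_-=G_-\sum_\varepsilon c(\varepsilon z)\prod_a(A-\varepsilon_az_a)=(-1)^dG_- .\qquad∎
$$

## Appendix B: Moment formulas: details

We prove Proposition 7. By Lemma 6(ii), both sides of (11) and (12) are invariant under a simultaneous permutation of $\mathbf p$ and $I$.

### 1. Recursion in the trapezoid

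We add *outer sites* to the trapezoid:

- at $(n+1,j)$, $n+1\le j\le N+1$, set $D=W=0$;
- at $(i,n+N+2-i)$, $1\le i\le n$, set $W=0$ and $D=\mathbf 1\{n-i\text{ is even}\}$.

Throughout the trapezoid we then have, for $U=D$ or $U=W$,
$$
U(i,j)=w_{ij}\big(U(i+1,j)+U(i,j+1)\big)\qquad(i<j),
$$
and
$$
D(i,i)=0,\qquad W(i,i)=w_{ii}\,(D+W)(i,i+1).
$$
We prove (12) for chains that may include outer sites, by downward induction on the sum of all coordinates.

Take an ordered chain containing a site of the trapezoid. Among such sites choose $p=(i,j)$ with $i+j$ minimal, and let $r$ be its multiplicity. The weight $w_p$ is independent of $D$ and $W$ at all other sites of the chain and at the successors of $p$.

By minimality, every other site $q\preceq p$ of the chain satisfies $q\preceq(i+1,j)$. Likewise every other site $q\succeq p$ satisfies $q\succeq(i,j+1)$. So replacing all copies of $p$ by successors of $p$ gives a chain, which can be ordered by permuting only those $r$ positions.

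*Case $i<j$.* We have $f_{i+1,j}=(\alpha_i+z)f_p$ and $f_{i,j+1}=(\beta_j-z)f_p$. Sum $f_{\mathbf q}$ over the $2^r$ replacement chains $\mathbf q$. By Lemma 6(ii) and (6), this replaces the block $f_p^{\otimes r}$ of $f_{\mathbf p}$ by
$$
\sum_{l=0}^rf_{i+1,j}^{\otimes l}*f_{i,j+1}^{\otimes(r-l)}=(\alpha_i+\beta_j)^{\underline r}\,f_p^{\otimes r}.
$$
Hence $\mathbb E[w_p^r]\sum_{\mathbf q}f_{\mathbf q}=f_{\mathbf p}$. Applying $\langle\phi^{\otimes d}\delta_I\,\cdot\,\rangle$ completes the step.

*Case $i=j$.* Now $p$ occupies the first $r$ positions, and $f_p$ is even. So $\delta_af_{\mathbf p}=0$ for $a\le r$, and both sides of (12) vanish if $I$ meets $[r]$.

Otherwise let $\mathbf q$ be the chain with $p$ replaced by $(i,i+1)$. By induction, the left side of (12) equals
$$
\frac1{(\alpha_i+A)^{\underline r}}\Big\langle\phi^{\otimes d}\,\delta_I\prod_{a\le r}(1+\delta_a)f_{\mathbf q}\Big\rangle .
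$$
Since $f_{i,i+1}=(\alpha_i-z)f_p$, formulas (9) and (7) give $\prod_{a\le r}(1+\delta_a)f_{\mathbf q}=(\alpha_i+A)^{\underline r}f_{\mathbf p}$. This completes the step.

### 2. Chains of outer sites

Put $\Pi(z)=\prod_{i\le n}(\alpha_i-z)$. Outer sites have $j\ge n+1$. So for a chain of outer sites, in any order, $f_{\mathbf p}$ is divisible by $\Pi^{\otimes d}$.

Suppose $I\ne[d]$. We may assume $I=[r]$ with $r<d$. Then $\delta_If_{\mathbf p}$ is divisible by $\Pi(z_d)$, and the integrand has no pole in $z_d$ inside $\mathcal C_d$. Both sides of (12) vanish.

Suppose $I=[d]$, and order the chain. Since $\delta_{[d]}$ commutes with every $T_\sigma$, we may replace $f_{\mathbf p}$ by $\bar f=\mathcal Sf_{\mathbf p}/d!$. By (10), the right side of (12) is
$$
\sum_\varepsilon\Big\langle\big((A+z)\phi\big)^{\otimes d}\,c(\varepsilon z)\,\bar f(-\varepsilon z)\Big\rangle. \tag{B1}
$$
If some sign is negative, let $b$ be the largest index with $\varepsilon_b=-1$. Then $\bar f(-\varepsilon z)$ is divisible by $\Pi(z_b)$. The only other factors that could be singular for $z_b$ inside $\mathcal C_b$ are
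$$
\frac{z_b-z_a}{z_b-z_a+1}\cdot\frac{z_a-z_b-1}{z_a-z_b}=1,\qquad a>b. \tag{B2}
$$
So this term vanishes, and only $\varepsilon=(1,\dots,1)$ remains.

From the definition of $\mathcal S$, we have $d!\,\bar f(-z)=\mathcal S\prod_af_{p_{d+1-a}}(-z_a)$. By Lemma 6(ii), (B1) therefore equals
$$
\Big\langle c(z)\prod_a(A+z_a)\,\phi(z_a)\,f_{p_{d+1-a}}(-z_a)\Big\rangle .
$$
If $p_1$ lies in row $n+1$, there is no pole in $z_d$ inside $\mathcal C_d$, and we get $0$ as required.

Otherwise all the sites lie on the line $i+j=n+N+2$, in rows $i_1\le\dots\le i_d\le n$. The bracket is then
$$
\Big\langle c(z)\prod_a\psi_{i_a}(z_a)\Big\rangle,\qquad\psi_i(z)=\prod_{l=i}^n\frac{\alpha_l+z}{\alpha_l-z}.
$$
We compute the $z_1$ integral from the residues outside $\mathcal C_1$. They lie at $0$, at $\infty$, and at the points $-z_b$.

The residue at $z_1=-z_b$ contains $\psi_{i_1}(-z_b)\psi_{i_b}(z_b)$, which is regular inside $\mathcal C_b$ because $i_1\le i_b$. The other possible poles in $z_b$ inside $\mathcal C_b$ cancel as in (B2). This residue therefore integrates to zero.

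At $z_1=0$ and at $z_1=\infty$, the factors coupling $z_1$ to the other variables multiply to $1$. These two residues give
$$
\tfrac12+\tfrac12(-1)^{n-i_1}
$$
times the same bracket in $z_2,\dots,z_d$. Iterating, we obtain $\prod_aD(p_a)$. This proves (12).

### 3. The rectangle

Set $Z(1,0)=1$, and $Z=0$ at $(i,0)$ for $i\ge2$ and at $(0,j)$ for $j\ge1$. We use upward induction on the sum of all coordinates.

Choose a site $p=(i,j)$ of the chain that lies in the rectangle and has $i+j$ maximal. Replace its copies by $(i,j-1)$ or $(i-1,j)$. Since $e_{i,j-1}=(\beta'_j+z)e_p$ and $e_{i-1,j}=(\alpha'_i-z)e_p$, the induction step follows from (6) as above.

It remains to treat ordered chains on the two axes. If $p_d=(0,j)$, the $z_d$ integral vanishes. Otherwise $p_a=(i_a,0)$ for all $a$. Expanding $\mathcal C_1,\mathcal C_2,\dots$ to infinity in turn gives $\prod_a\mathbf 1\{i_a=1\}$. This proves (11). ∎

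## Appendix C: Continuous limit

We deduce Theorem 1 from Theorem 4. The method is the chaos expansion of Alberts, Khanin and Quastel [27], used in half space in [13, 28]. We give the details because our terminal conditions are different.

### 1. Scaling

Let $\eta\to0$, and take
$$
\alpha_j=1/\eta,\qquad n=\lfloor t/\eta^2\rfloor,\qquad N=n+\lfloor X/\eta\rfloor,\qquad k=\lfloor y/\eta\rfloor .
$$
In (5), keep the first component and those with $j=\lfloor y_l/\eta\rfloor+1$. Divide every weight by $\eta$ and multiply every partition function by $2$. By homogeneity, (5) still holds.

Bulk weights become $\frac12\omega_p$, and weights involving $A$ become $\mu\omega_p$, where $\mu=(1+\eta A)^{-1}$. The $\omega_p$ have mean one. Their variances satisfy $\sigma_p^2\sim\eta/2$ and $\sigma_p^2\sim\eta$, respectively.

Give the site $(i,j)$ the time $\mathsf s=i+j-2$, the position $\mathsf x=j-i$, and the cell
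$$
\big[\tfrac12\eta^2\mathsf s,\ \tfrac12\eta^2(\mathsf s+1)\big)\times\big[\eta\mathsf x,\ \eta(\mathsf x+2)\big),
$$
which has area $\eta^3$.

Let $Y$ be one of the rescaled quantities $D(1,j)$ or $(D+W)(1,j)$, or a component of the right side of (5). Let $p_0$ be its starting site. Expand all the $\omega_p$ around $1$, except at $p_0$ and in the last column of the rectangle:
$$
Y=\omega_{p_0}\sum_{r\ge0}\ \sum_{p_1,\dots,p_r}\Theta(p_r)\prod_{l=1}^rP(p_{l-1},p_l)\,(\omega_{p_l}-1). \tag{C1}
$$
The times of $p_0,\dots,p_r$ increase strictly. With the expanded $\omega$'s set to $1$, $P(p,p')$ is the total weight of the paths from $p$ to $p'$, the site $p'$ not counted. Similarly, $\Theta(p)$ is twice the total weight of the paths from $p$ to the target. The prefactor $\omega_{p_0}$ tends to $1$ in probability.

### 2. Coupling

Let $\gamma_p$ be the normalized integral of a white noise over the cell of $p$. In the last column of the rectangle, let $\gamma_p$ instead be the normalized increment of $\mathcal B$ on $[\eta\mathsf x,\eta(\mathsf x+1)]$. Realize $\omega_p$ as an increasing function of $\gamma_p$.

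The variable $(\omega_p-1)/\sigma_p$ has variance one and is asymptotically Gaussian. Hence
$$
\big\|(\omega_p-1)/\sigma_p-\gamma_p\big\|_2\to0\quad\text{uniformly in }p. \tag{C2}
$$

In the last column put $\tilde\omega_p=e^{\sqrt\eta\gamma_p-\eta/2}$. By (C2), each of $\mathbb E\omega_p^2$, $\mathbb E\omega_p\tilde\omega_p$ and $\mathbb E\tilde\omega_p^2$ is $1+\eta+o(\eta)$. Expanding the square shows that the product of the $\mu\omega_p$ over the positions $\eta\mathsf x\in[v,x']$ converges to
$$
e^{\mathcal B(x')-\mathcal B(v)-(A+\frac12)(x'-v)} \tag{C3}
$$
in $L^2$, locally uniformly in $v$ and $x'$.

### 3. Kernels

Let $q_{\mathsf s}$ be the transition function of simple random walk. In the rectangle, $P$ is given by $q$. In the trapezoid, for a time difference $\mathsf s$ and $\mathsf x'\ge1$,
$$
P_{\mathsf s}(\mathsf x,\mathsf x')=q_{\mathsf s}(\mathsf x'-\mathsf x)+\rho\,q_{\mathsf s}(\mathsf x+\mathsf x')+(\rho^2-1)\sum_{l\ge1}\rho^{l-1}q_{\mathsf s}(\mathsf x+\mathsf x'+2l). \tag{C4}
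$$
Here $\rho=2\mu-1$ for $D+W$, and $\rho=-1$ for $D$. For $\mathsf x'=0$, which is needed only for $D+W$, divide the right side by $1+\rho$.

To verify (C4), note that the right side solves the discrete heat equation in $\mathsf x$ with the correct initial value. Its value at $\mathsf x=-1$ is $\rho$ times its value at $\mathsf x=1$, which gives the correct step from $\mathsf x=0$.

We have $q_{\mathsf s}(\mathsf x)\le C\mathsf s^{-1/2}e^{-c\mathsf x^2/\mathsf s}$. For $D+W$ we also have $\rho=1-2A\eta+O(\eta^2)$ and $\eta\sum_le^{C\eta l-c\eta^2l^2}=O(1)$. So in all cases
$$
P_{\mathsf s}(\mathsf x,\mathsf x')\le C\,\mathsf s^{-1/2}e^{-c(\mathsf x-\mathsf x')^2/\mathsf s},\qquad1\le\mathsf s\le n+N. \tag{C5}
$$
By the local central limit theorem, $P/(2\eta)$ converges in rescaled coordinates to $p$, $p^A$ or $p^\infty$. This holds at positive time differences and, in the trapezoid, for endpoints off the wall.

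We claim that
$$
\|\Theta(p)\|_2\le Ce^{C\eta|\mathsf x|}. \tag{C6}
$$
We also claim that $\Theta$ converges in $L^2$ at each rescaled point $(s,x)$ with $s<t$. The limits in the trapezoid, for the sum in (5), and for $Z(n+1-j,N+1)$ are, respectively,
$$
\int_X^\infty p^{A\text{ or }\infty}_{t-s}(x,x')\,dx',\qquad\int_{X-y}^{X+y}p_{t-s}(x'-x)\,dx',\qquad2\int_{v}^\infty p_{t-s}(x'-x)\,e^{\mathcal B(x')-\mathcal B(v)-(A+\frac12)(x'-v)}dx',
$$
where $v=X+y_l$.

In the first two cases, $\Theta$ is a sum of $P$ over the target sites. Both claims then follow from (C5) and the local limit.

In the third case, sum over the row $i$ at which the path enters the last column:
$$
\Theta(p)=\sum_{i\le n+1-j}P\big(p,(i,N)\big)\prod_{i'=i}^{n+1-j}\mu\,\omega_{i',N+1}.
$$
Here $\frac12P(p,(i,N))$ is the probability that a simple random walk $S$ from $p$ enters the last column in row $i$. The product has $L^2$ norm at most $Ce^{C\eta(N-i)}$, and $N-i$ is the position of the site $(i,N)$. So
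$$
\|\Theta(p)\|_2\le C\,\mathbb E\exp\big(C\eta\max|S|\big),
$$
where the maximum runs over $n+N$ steps. This gives (C6).

The same bound, with Cauchy–Schwarz, shows that the terms with $\eta(N-i)>K$ are uniformly negligible as $K\to\infty$. The remaining terms form a Riemann sum of mesh $\eta$, with $P\approx2\eta\,p_{t-s}$. By (C3) it converges to the stated limit.

### 4. Convergence of the series

Replace $\omega_p-1$ by $\sigma_p\gamma_p$ in (C1). Conditionally on $\mathcal B$, the term of order $r$ becomes the iterated Wiener integral of the step function
$$
K_r^\eta=\Theta(p_r)\prod_{l=1}^r\eta^{-3/2}\sigma_{p_l}P(p_{l-1},p_l).
$$
In the bulk, $\eta^{-3/2}\sigma_p\sim\sqrt2/(2\eta)$. So $K_r^\eta$ converges almost everywhere, with values in $L^2$ of $\mathcal B$. The limit $K_r$ is $2^{r/2}$ times a product of heat kernels and the limit of $\Theta$.

The rescaled position of $p_0$ converges, and translations are continuous in $L^2$. We may therefore measure all coordinates from $p_0$. By (C5), for any fixed $\Lambda$, each factor of the product in $K_r^\eta$ is at most
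$$
\frac{C_\Lambda\,e^{-\Lambda|x_l-x_{l-1}|}}{\sqrt{s_l-s_{l-1}}+|x_l-x_{l-1}|}.
$$
Choose $\Lambda$ larger than the constant in (C6). Since $\int(\sqrt s+|x|)^{-2}dx=2/\sqrt s$, we obtain a dominating function independent of $\eta$, with squared $L^2$ norm at most $C^{r+1}/\Gamma(1+r/2)$. Dominated convergence gives
$$
\sum_r\mathbb E\|K_r^\eta-K_r\|_2^2\to0 .
$$

Let $\varrho$ be the smallest correlation between $\omega_p$ and $\gamma_p$. By (C2), $\varrho\to1$. By orthogonality, the mean square error caused by the Gaussian replacement is at most $2\sum_r(1-\varrho^r)\,\mathbb E\|K_r^\eta\|_2^2$, which tends to zero.

Thus every $Y$ converges in probability to the chaos series with kernels $K_r$. In the trapezoid these are the series for $Z_\infty^X(\cdot,t)$ and $Z_A^X(\cdot,t)$, all driven by the same time-reversed noise. In the rectangle they are the series for the components of the right side of (2). So (5) gives (2).

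Taking $X=0$ and $y_1=y$, and adding the two components, gives (3). ∎

## Appendix D: Asymptotics: details

We prove Theorem 3. Put $\mathfrak h_t(x)=t^{-1/3}\big(\log\mathcal Z(2t^{2/3}x,t)+t/12\big)$. We use four known facts.

1. The process $\mathfrak h_t(x)+x^2$ is stationary in $x$ [17].
2. As $t\to\infty$, $\mathfrak h_t\Rightarrow\mathfrak h$ locally uniformly [29].
3. The variables $\sup_x(\mathfrak h_t(x)+x^2/2)$, $t\ge1$, are tight from above [30, Proposition 4.2].
4. $\mathbb P(\max\mathfrak h\le s)=F_{\rm GOE}(2^{2/3}s)$ [19].

Define
$$
M_1=t^{-1/3}\log\int_{-\hat y_t}^{\hat y_t}e^{t^{1/3}\mathfrak h_t(x)}dx,\qquad M_2=t^{-1/3}\log\int_0^\infty e^{t^{1/3}[\mathfrak h_t(\hat y_t+u)+\sqrt2B(u)-2a_tu]}du .
$$
By Theorem 1 and Brownian scaling,
$$
\big(Z_\infty^0(y,t),\,W_A^0(y,t)\big)\overset d=2t^{2/3}e^{-t/12}\big(e^{t^{1/3}M_1},\,2e^{t^{1/3}M_2}\big). \tag{D1}
$$
In particular, $H_t$ has the law of $\max(M_1,M_2)+o(1)$.

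### 1. Unbound phase and critical window

Along subsequences we may use the Skorokhod representation. We then have, almost surely, $\mathfrak h_t\to\mathfrak h$ locally uniformly and $\mathfrak h_t(x)\le K-x^2/2$ for a finite random $K$.

Laplace's method gives $M_1\to\max_{|x|\le\hat y}\mathfrak h(x)$ if $\hat y>0$. If $\hat y=0$, it gives $\limsup M_1\le\mathfrak h(0)$. For $M_2$ there are three cases.

- If $\hat y$ and $a$ are finite, $M_2$ tends to the second term of (4), which is at least $\mathfrak h(\hat y)$.
- If $\hat y<\infty$ and $a=\infty$, then $M_2\to\mathfrak h(\hat y)$. The upper bound follows from monotonicity in $a_t$. For the lower bound, restrict the integral to $u\le1/t$ and use $a_t=O(t^{1/3})$.
- If $\hat y=\infty$, then $M_2\le-\hat y_t^2/2+O(1)\to-\infty$.

This proves (a).

### 2. Bound phase

Let $b=-a_t\to\infty$. Then $\kappa_t=(2\hat y_t-b)\sqrt b$. By stationarity, $\tilde{\mathfrak h}_t(v)=\mathfrak h_t(b+v)+b^2+2bv$ has the law of $\mathfrak h_t$.

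Suppose $\hat y_t\le b$. The substitution $u=b-\hat y_t+v$ gives
$$
M_2=b(b-2\hat y_t)+\sqrt2B(b-\hat y_t)+t^{-1/3}\log\int_{\hat y_t-b}^\infty e^{t^{1/3}[\tilde{\mathfrak h}_t(v)+\sqrt2\tilde B(v)]}dv,
$$
where $\tilde B$ is a two-sided Brownian motion. The last integral lies between the integrals over $[0,\infty)$ and over $\mathbb R$. By facts 2 and 3, the last term is therefore tight. Hence
$$
M_2=-\kappa_t\sqrt b+\sqrt{2(b-\hat y_t)}\;\mathcal N+O_{\mathbb P}(1), \tag{D2}
$$
where $\mathcal N$ is a standard Gaussian variable independent of $M_1$.

Suppose $\hat y_t>b$. Increasing $b$ to $\hat y_t$ only increases $M_2$. The same computation then gives $M_2\le-\hat y_t^2+O_{\mathbb P}(1)$, which tends to $-\infty$.

If $\kappa=-\infty$, then eventually $\hat y_t<b/2$. By (D2), $M_2\to+\infty$ in probability, while $M_1$ is tight from above. Part (b) follows from (D2), because
$$
t^{1/3}b(b-2\hat y_t)=w^2t-wy,\qquad2t^{2/3}(b-\hat y_t)=2wt-y .
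$$

If $\kappa>-\infty$, then $\hat y_t\to\infty$, so $M_1\Rightarrow\max\mathfrak h$. For $\kappa=\infty$, we have $M_2\to-\infty$ in probability. For finite $\kappa$, we have $\hat y_t/b\to\frac12$ and $M_2/\sqrt b=\mathcal N-\kappa+o_{\mathbb P}(1)$. Independence of $\mathcal N$ and $M_1$, with fact 4, gives (c).

In all these cases $|M_2-M_1|\to\infty$ in probability and $\mathbb P(M_2>M_1)\to1-\Phi(\kappa)$. By (D1), this proves the statement on the probability of touching the wall. ∎
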